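# Profit, Welfare, and the Demand for Accuracy in Content Moderation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy will a social media platform buy when reviewing content becomes cheap? We study this question in the model of Liu, Yildirim, and Zhang, where users dislike both the removal of their posts and posts more extreme than their own. We allow smooth preferences with convex harm, and we let the platform commit to any sequential, randomized use of a Gaussian detector that costs $\kappa$ per unit of review. As $\kappa\to0$, a social planner who gains from moderation buys review effort of order $\kappa^{-1/2}$. A profit-maximizing platform buys only $O(\log^2(1/\kappa))$, under advertising and subscription alike. Unless it is an advertising platform that can cover the whole market, its effort is asymptotic to $K\log^2(1/\kappa)$ for an explicit $K>0$. Almost all of that effort then goes to its least extreme posts, its verdicts remain random, and user surplus tends to zero. The same orders of effort hold for any regular detector, however weak. A sufficiently large charge per removed post restores the planner's order of effort, provided that threshold moderation is profitable.

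**Keywords:** content moderation, revenue models, sequential review, Bernoulli factories, regulation

## 1 Introduction

The accuracy of content moderation is something a platform purchases. A doubtful post can be scored again, sent to a human reviewer, and then sent to another. An audit of Twitter by Tonneau et al. (2026) finds that 80% of hateful tweets were still online after five months, and attributes this to the allocation of resources rather than to technical limits. As automated review becomes cheaper, one might hope that platforms will buy enough of it to make such concerns obsolete.

Liu, Yildirim, and Zhang (2021), henceforth LYZ, suggest that this hope depends on the revenue model. They consider a cutoff rule enforced with a symmetric error probability. Computations over a grid of parameters indicate that an advertising platform may prefer a positive error probability, whereas a subscription platform and a social planner both prefer none. On the question of technology, subscription thus appears to align private and social interests.

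That comparison treats accuracy as free and fixes the way it is used. We remove both restrictions and ask three questions. First, how much review does a platform buy when it can use a noisy detector in any way it likes? Second, how does this compare with a planner's purchase, and does the revenue model matter? Third, which interventions can close the gap?

We keep the users of LYZ, with more general smooth primitives. The platform commits to a rule that examines each post for as long as it wishes and then keeps or removes it. Similar posts generate similar evidence. Users anticipate the rule when they decide whether to join.

Our main result is that private and social demands for accuracy are of different orders. A planner who gains from moderation needs effort of order $1/\varepsilon$ to come within $\varepsilon$ of her perfect-technology welfare. A platform needs only $O(\log^2(1/\varepsilon))$ to come within $\varepsilon$ of its perfect-technology revenue. We find the exact leading constant under subscription, and under advertising whenever the market cannot be covered. The lower bounds apply to every review rule and account for the participation it induces.

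The reason lies in the shapes of the two ideal policies. The planner wants a bright line, which requires telling apart nearly identical posts. The platform wants to remove as much of each participant's speech as she will tolerate, because doing so makes room for other users. Its ideal removal probability rises smoothly with extremeness, and a smooth probability can be produced from very little evidence. This holds under both revenue models, so the alignment between subscription and the planner does not survive in our setting.

The closest economic work is LYZ. Madio and Quinn (2025) study the role of advertisers, and Jiménez-Durán (2023) studies how moderation affects engagement. Dwork et al. (2023) analyze the communities that moderation windows can sustain. Hojati and Nault study shadowbanning with preferences like those of LYZ. Ahmadi et al. (2025) and Penn and Patty (2026) design classifiers for people who respond to them. Our question is how much evidence the classifier should gather. The underlying conflict between a firm's and a planner's valuation of quality goes back to Spence (1975).

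Our methods draw on two other literatures. From sequential analysis we take the information inequality of Wald (1947) and the use of curved stopping boundaries (Robbins and Siegmund, 1970; Lai, 1988). The planner's rate is an equilibrium counterpart of the classical rate for testing the sign of a drift. From the theory of Bernoulli factories we take the principle that smooth probabilities are cheap to simulate (Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz, Nazarov, and Peres, 2011), which Dughmi et al. (2021) brought to mechanism design. That principle does not settle the platform's problem, because its ideal retention probability reaches one with nonzero slope. The squared logarithm and its constant come from trading errors near that point against equilibrium revenue.

Section 2 presents the model and solves it under a perfect technology. Section 3 introduces costly review and states the main theorem. Section 4 discusses policy, and Section 5 concludes. All proofs are in the Appendix.

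## 2 Model

### 2.1 Users and Revenue Models

A unit mass of users have extremeness $x\in[0,1]$, with distribution $F$ and density $f$. A participant of type $x$ writes a post of extremeness $x$. She gains $a(x)$ if it is kept and loses $c$ if it is removed. Her reading utility is $v$, less $h(x')$ for each surviving post of extremeness $x'>x$.

Throughout, $0<v<c$, the functions $a,h,f$ are infinitely differentiable on $[0,1]$, and
$$f>0,\qquad a(0)\ge0,\qquad a'>0,\qquad h(0)=0,\qquad h'>0,\qquad h'/a'\text{ is nondecreasing}.\tag{1}$$
The last condition says that harm is convex in posting utility. The specification of LYZ is $f=1$, $a(x)=\alpha x$, $h(x)=x$, which satisfies (1) when $\alpha>0$.

A *retention curve* is a measurable function $r:[0,1]\to[0,1]$ giving the probability that each post is kept. Let $p$ be the fee, and let $z(x)\in[0,1]$ be the share of type $x$ that participates. Write
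$$A=a+c,\qquad w=h/A,\qquad m=c-v+p.$$
The utility from participating is
$$U(x)=r(x)A(x)-m-H(x),\qquad H(x)=\int_x^1hrz\,dF.\tag{2}$$
In equilibrium, $z=1$ where $U>0$ and $z=0$ where $U<0$.

**Lemma 1.** *Every retention curve and fee induce an equilibrium, which is unique up to null sets.*

We call the resulting triple $(r,p,z)$ an *outcome*. Its user base, volume of removed posts, revenue, and welfare are
$$N=\int z\,dF,\qquad Q=\int z(1-r)\,dF,\qquad \Pi=(\zeta+p)N,\qquad W=\int z(U+p)\,dF.$$
As in LYZ, welfare is the total utility that users derive from the platform. Fees are transfers. *User surplus* is $\int zU\,dF$.

The fee lies in $[0,\bar p]$. Under *advertising*, revenue per user is $\zeta>0$ and $\bar p=0$. Under *subscription*, $\zeta\ge0$ and $\bar p=a(1)+v$, the most anyone would pay. The latter case includes platforms that combine fees with advertising.

### 2.2 Content Moderation with a Perfect Technology

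A perfect technology can produce any retention curve. Let $\Pi^*$ and $W^*$ be the largest revenue and welfare over all outcomes. For $0\le\ell\le y\le1$, define the *slack*
$$S(p,\ell,y)=\log\frac{A(\ell)}{c-v+p}-\int_\ell^yw\,dF.$$
Let $W^0$ be welfare with no moderation and no fee. We will use two conditions.

- **(P)** The platform uses subscription, or it uses advertising and $S(0,0,1)<0$.
- **(W)** The planner gains from moderation: $W^*>W^0$.

Condition (P) excludes only an advertising platform that can serve everyone. In the specification of LYZ, (W) is their condition $\alpha<\alpha^P$.

**Proposition 1. (Graded removal and bright lines)**

*(i) The platform's largest revenue is*
$$\Pi^*=\max\big\{(\zeta+p)(F(y)-F(\ell)):\ S(p,\ell,y)\ge0\big\}.\tag{3}$$
*Under (P), every maximizer has $S=0$. It is implemented by keeping all posts below $\ell$ and using*
$$r^*_\ell(x)=\frac{A(\ell)}{A(x)}\exp\Big(-\int_\ell^xw\,dF\Big)\qquad(x\ge\ell).\tag{4}$$
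*The participants are then $[\ell,y]$, and each has zero utility.*

*(ii) The planner attains $W^*$ with no fee and a threshold curve $r=\mathbf 1_{[0,y]}$.*

Intuitively, a participant with positive utility represents unused capacity for the platform. It can remove more of her posts without losing her, and use the reduction in harm to admit another user or raise its fee. The planner counts the cost of each removal, so she prefers fewer participants whose posts all survive.

## 3 Content Moderation and Costly Review

We now replace the perfect technology with a noisy one. Reviewing a post of extremeness $x$ reveals the path of
$$Y_t=xt+\sigma B_t,$$
where $B$ is a standard Brownian motion and $\sigma>0$ is fixed. A unit of time corresponds to one independent score with mean $x$ and variance $\sigma^2$.

A *review rule* consists of a stopping time $\tau$, almost surely finite for every $x$, and a verdict based on what has been seen by then. Both may use independent randomization. The rule determines the curve $r(x)=\mathbb P_x(\text{keep})$. Only participants submit posts, so *review effort* is
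$$T=\int z(x)\,\mathbb E_x\tau\,dF(x).$$

### 3.1 Private and Social Demand for Accuracy

Let $T^\Pi(\varepsilon)$ be the infimum of effort over review rules and fees that yield revenue at least $\Pi^*-\varepsilon$. Define $T^W(\varepsilon)$ in the same way for welfare at least $W^*-\varepsilon$.

Let $\mathcal L$ be the set of lower endpoints $\ell$ of maximizers in (3). Put
$$s(\ell)=\frac{a'(\ell)+h(\ell)f(\ell)}{A(\ell)},\qquad 
\beta_\ell=\begin{cases}1/3&\ell=0,\\1/2&\ell>0,\end{cases}$$
$$K=\sigma^2\min_{\ell\in\mathcal L}\ \beta_\ell(2-\beta_\ell)\,s(\ell)f(\ell).\tag{5}$$
Here $s(\ell)$ is the slope at $\ell$ of the ideal removal probability $1-r^*_\ell$. The minimum exists and is positive, since $\mathcal L$ is compact and the minimand is positive and lower semicontinuous.

**Theorem 1. (The accuracy gap)** *Assume (1), and let $\varepsilon\to0$.*

*(i) Under either revenue model, $T^\Pi(\varepsilon)=O(\log^2(1/\varepsilon))$. If (P) holds, then*
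$$T^\Pi(\varepsilon)=(K+o(1))\log^2(1/\varepsilon).$$

*(ii) If (W) holds, then*
$$T^W(\varepsilon)=\Theta(1/\varepsilon).$$

The proof is in Appendices A.2 and A.3. In the specification of LYZ, with $v,c$ fixed and $\alpha>0$ sufficiently small, $\mathcal L=\{0\}$ and $K=5\sigma^2\alpha/(9c)$. If (P) holds for advertising, the two revenue models then have the same demand for accuracy to leading order.

To understand the planner's rate, consider a post at distance $d$ below her cutoff. She wants to keep it while deterring users just above the cutoff, and this takes about $d^{-2}$ reviews. She can afford to mishandle a band of width about $\varepsilon$. Total effort is therefore about $\int_\varepsilon^1d^{-2}\,\mathrm dd$, which is of order $1/\varepsilon$.

The platform's curve is smooth across its cutoff $y$, and users above $y$ stay away of their own accord. Its only difficulty is at $\ell$. The most moderate participant must be removed with probability $O(\varepsilon)$, while type $\ell+d$ should be removed with probability about $s(\ell)d$. This takes about $2\sigma^2s(\ell)\log(d/\varepsilon)/d$ reviews. Leaving a band of width $\varepsilon^{\beta_\ell}$ unmoderated costs only $O(\varepsilon)$, and integrating outside that band gives (5).

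### 3.2 Content Moderation as Review Becomes Cheap

Suppose each unit of effort costs $\kappa$. The platform maximizes $\Pi-\kappa T$, and the planner maximizes $W-\kappa T$. We call a choice *near-optimal* if it is within $\kappa$ of the supremum. Such choices always exist and include any exact optimum.

**Proposition 2. (Cheap review and persistent randomness)** *Consider near-optimal choices as $\kappa\to0$.*

*(i) Under (P), the platform's effort is $(K+o(1))\log^2(1/\kappa)$. A share $1-o(1)$ of it is spent on types within $o(1)$ of the most moderate participant. The volume of removed posts stays bounded away from zero, and user surplus tends to zero.*

*(ii) Under (W), the planner's effort is $\Theta(\kappa^{-1/2})$. Both her welfare loss $W^*-W$ and her volume of removed posts are $O(\sqrt\kappa)$.*

The proof is in Appendix A.4. Every participant has $r\ge(c-v)/A(1)$. Hence two independent reviews of the platform's average post disagree with probability bounded away from zero, however cheap review becomes. Inconsistent enforcement need not be evidence that the available technology is inadequate.

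### 3.3 Other Detection Technologies

Suppose instead that each review is an independent draw from a distribution $\mu_x$, and that $\tau$ counts draws. Call the detector *regular* if two conditions hold:

- $\mathrm{KL}(\mu_x\|\mu_{x'})\le M(x-x')^2$ for some $M$ and all $x,x'$;
- some event has a probability $\pi(x)$ under $\mu_x$ that is infinitely differentiable, with $\pi'>0$ on $[0,1]$.

An example is a reviewer who flags a post with probability $\frac12+k(2x-1)$, for any $k\in(0,\frac12)$.

**Proposition 3. (Weak detectors)** *For every regular detector, Theorem 1 and the effort rates in Proposition 2 hold with $K+o(1)$ replaced by $\Theta(1)$.*

The proof is in Appendix A.4. Regularity excludes the technology of LYZ, whose flagging probability jumps at the chosen cutoff. That technology separates arbitrarily similar posts with fixed accuracy, which is the ability that must be paid for here.

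## 4 Review Effort and Policy Implications

Subsidizing review does little to close the gap. Under (P), reimbursing any fixed fraction below one of review costs leaves the leading term of the platform's effort unchanged. To induce effort of order $\kappa^{-1/2}$, a regulator would have to cut the private price of review from $\kappa$ to $\exp(-\Theta(\kappa^{-1/4}))$.

A regulator can instead change the curve that the platform wants. Suppose the platform pays the regulator $\lambda$ for each removed post, so that it maximizes $\Pi-\lambda Q-\kappa T$. Let $\Pi^0$ be its best revenue without moderation, and let
$$\Pi^D=\max\Big\{(\zeta+p)(F(y)-F(\ell)):\ \int_\ell^yh\,dF\le a(\ell)+v-p\Big\}\tag{6}$$
be its best revenue from a perfectly enforced threshold.

**Proposition 4. (A charge on removals)** *Suppose $\Pi^D>\Pi^0$, and fix $\lambda>\zeta+\bar p$. As $\kappa\to0$, every near-optimal choice of the platform has effort $\Theta(\kappa^{-1/2})$, removal volume $O(\sqrt\kappa)$, and revenue $\Pi^D+O(\sqrt\kappa)$. User surplus stays bounded away from zero.*

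The proof is in Appendix A.4. The regulator needs only a count of removals and a bound on revenue per user. Total payments vanish as review becomes cheap, because the platform turns to deterring extreme users with an accurate bright line. The charge corrects the order of review effort. It need not move the line to the place the planner would choose.

## 5 Conclusion

When similar posts are hard to distinguish and the platform chooses how to review them, the main difference in demand for accuracy is between profit and welfare. A planner who moderates needs polynomial effort to enforce a bright line. A platform needs at most polylogarithmic effort under either revenue model, because it profits from graded, random enforcement. Charging for removals can change this order, while a proportional subsidy to review cannot.

These conclusions are asymptotic, and we identify the leading constant only for the platform. They also retain three assumptions of LYZ: the platform commits to its policy, users cannot alter their posts, and extremeness determines a user's preferences. Future research could ask how much of the gap remains when users disguise their content or have private outside options.

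# APPENDIX

The letter $C$ denotes a positive constant that may change from line to line. It depends on the primitives and other fixed parameters, but never on $\varepsilon$ or $\kappa$. We write $L=\log(1/\varepsilon)$ and take $\varepsilon$ small. The standard normal distribution function is $\Phi$. We set $\sigma=1$, since a change of time multiplies every duration by $\sigma^2$.

By (1), $h\le(h'/a')(a-a(0))<h'A/a'$. Hence $w(0)=0$ and $w'\ge1/C$ on $[0,1]$.

## A.1 Equilibrium with a Perfect Technology

**Proof of Lemma 1.** Let $\chi_n(u)=\min\{1,nu^+\}$. The equation
$$H_n'=-hrf\,z_n,\qquad z_n=\chi_n(rA-m-H_n),\qquad H_n(1)=0$$
has a solution, because its right side is bounded, measurable in $x$, and Lipschitz in $H_n$. Along a subsequence, $z_n$ converges weak-* to some $z$, and $H_n$ converges uniformly to the corresponding $H$. Thus $z=1$ almost everywhere on $\{U>0\}$, and $z=0$ almost everywhere on $\{U<0\}$. Changing $z$ on a null set gives an equilibrium.

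Suppose two equilibria have $H_1(x)>H_2(x)$. Let $x'>x$ be the first point at which $H_1=H_2$. On $(x,x')$ we have $U_1<U_2$, and hence $z_1\le z_2$. Integrating gives $H_1(x)\le H_2(x)$, a contradiction. So $H$ is unique, and $hrz$ is unique almost everywhere. Since $z=0$ wherever $r=0$, so is $z$. ∎

**An accounting identity.** Consider an outcome with $N>0$. Let $\ell$ be the essential infimum of $\{z>0\}$, which we call the most moderate participant. Define $y$ by $F(y)-F(\ell)=N$, and put $G=m+H$.

Participants satisfy $G\le rA$. Letting their types decrease to $\ell$ gives
$$G(\ell)\le A(\ell),\qquad\text{and}\qquad G(\ell)\le r(\ell)A(\ell)\ \text{ if $r$ is continuous}.\tag{A1}$$
Since $rA=G+U$, we have $G'=-wz(G+U)f$ almost everywhere. Therefore
$$\log G(x)=\log G(\ell)-\int_\ell^xwz\,(1+U/G)\,dF.\tag{A2}$$
Setting $x=1$, where $G=m$, yields
$$S(p,\ell,y)=\log\frac{A(\ell)}{G(\ell)}+\int\frac{wzU}{G}\,dF+D,\tag{A3}$$
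where
$$D=\int_\ell^y(w(y)-w)(1-z)\,dF+\int_y^1(w-w(y))z\,dF.$$
All three terms on the right of (A3) are nonnegative.

**Proof of Proposition 1.** *Part (i).* Let $V$ be the maximum in (3). It is attained by compactness, and it is positive because $S(p,0,0)>0$ for $p<v$. By (A3), no outcome earns more than $V$.

Assume (P), and take a feasible triple with value at least $V-\varepsilon$, where $0\le\varepsilon\le V/2$. Its user base is at least $1/C$. We claim that its slack is at most $C\varepsilon$.

Under subscription, the fee can be raised by $m(e^S-1)\ge(c-v)S$ without violating the constraint. The new fee is at most $a(\ell)+v\le\bar p$. Under advertising, enlarge $[\ell,y]$ continuously toward $[0,1]$. The slack is Lipschitz and ends up negative, so it vanishes at an interval that is longer by at least $S/C$. In both cases the value rises by at least $S/C$, which proves the claim. In particular, maximizers have $S=0$.

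For a maximizer, put $g=Ar^*_\ell$ and $z=\mathbf 1_{[\ell,y]}$. Then $g'=-hr^*_\ell f$ and $g(y)=m$. On $[\ell,y]$ we get $H=g-m$ and $U=0$. Above $y$, $U=g-m<0$. Below $\ell$, $U=A(x)-A(\ell)<0$. This is an equilibrium with revenue $V$.

If (P) fails, the curve $r^*_0$ with $z=1$ gives $U=A(1)r^*_0(1)-m\ge0$. It covers the market and again attains $V$.

*Part (ii).* For measurable $\hat z:[0,1]\to[0,1]$, define
$$\hat W(\hat z)=\int\hat z\,(a+v-H)\,dF,\qquad H(x)=\int_x^1h\hat z\,dF.$$
For any outcome, direct subtraction gives
$$\hat W(zr)-W=\int z(1-r)(c-v+H)\,dF\ge(c-v)Q.\tag{A4}$$

The functional $\hat W$ is weak-* continuous, so it has a maximizer $\hat z$. Put $n(x)=\int_0^x\hat z\,dF$ and $\Psi=a+v-H-hn$. The first-order condition says that $\hat z=1$ almost everywhere on $\{\Psi>0\}$, and $\hat z=0$ almost everywhere on $\{\Psi<0\}$.

Now $\Psi'=h'(a'/h'-n)$, and the last factor is nonincreasing. So $\Psi$ is first strictly increasing, then constant, then strictly decreasing, where any phase may be absent. In the constant phase, the nondecreasing function $n$ equals the nonincreasing function $a'/h'$, so $\hat z=0$ there almost everywhere. Thus $\hat z$ is almost everywhere the indicator of $\{\Psi>0\}$, an interval with endpoints $\ell$ and $y$.

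Under $r=\mathbf 1_{[0,y]}$ and $p=0$, each type in this interval obtains at least $a(x)+v-\int_x^yh\,dF$. Every other type obtains at least zero. Welfare is therefore at least $\max\hat W$, and (A4) shows that no outcome does better. ∎

We record two consequences of this proof. Under (P), every outcome with $\Pi\ge\Pi^*-\varepsilon$ satisfies
$$N\ge\frac1C,\qquad \log\frac{A(\ell)}{G(\ell)}+\int wzU\,dF+D\le C\varepsilon.\tag{A5}$$
Every outcome satisfies
$$(c-v)Q\le W^*-W.\tag{A6}$$

**The specification of LYZ.** Shifting an interval of length $N$ upward changes its slack at the rate
$$\frac{\alpha+\ell}{\alpha\ell+c}-\frac{\ell+N}{\alpha(\ell+N)+c}.$$
This is negative whenever $cN>\alpha^2+\alpha c$. As $\alpha\to0$, $\Pi^*$ stays bounded away from zero, and hence so does the optimal $N$. An optimal interval with $\ell>0$ could then be shifted down to give a maximizer with positive slack. Under (P) this is impossible, and if (P) fails the optimal interval is $[0,1]$. So $\mathcal L=\{0\}$ for small $\alpha$.

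## A.2 Three Review Rules

The first rule is a Gaussian version of the smooth Bernoulli factories cited in the Introduction. It selects a level of approximation at random, as in Rhee and Glynn (2015). All norms are supremum norms.

**Lemma A.1. (Gate)** *Let $\eta>0$, and let $\varphi:\mathbb R\to[\eta,1-\eta]$ have four bounded continuous derivatives. Some review rule says "yes" with probability exactly $\varphi(x)$ for every $x$. Its expected duration is bounded in terms of $\eta$, $\|\varphi''\|$, and $\|\varphi''''\|$ alone.*

**Proof.** Let $\Gamma_t$ denote convolution with the normal density of variance $1/t$. It is a contraction, commutes with differentiation, and satisfies $\|(I-\Gamma_t)\psi\|\le\|\psi''\|/(2t)$. Put
$$t_j=4^jt_0,\qquad\psi_0=\varphi-\tfrac12,\qquad\psi_{j+1}=(I-\Gamma_{t_j})\psi_j.$$
Then $\|\psi_1\|\le\|\varphi''\|/(2t_0)$. Since $\|\psi_j''''\|\le2^j\|\varphi''''\|$, for $j\ge2$ we have
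$$\|\psi_j\|\le\frac{\|\psi_{j-2}''''\|}{4t_{j-1}t_{j-2}}\le\frac{4\cdot8^{-j}\|\varphi''''\|}{t_0^2}.$$
Choose $t_0$ so large that $\sum_j2\|\psi_j\|\le1$.

With probability $2\|\psi_j\|$, review until $t_j$ and say yes with probability
$$\frac12+\frac{\psi_j(Y_{t_j}/t_j)}{2\|\psi_j\|}.$$
With the remaining probability, toss a fair coin. The probability of yes is $\frac12+\sum_j\Gamma_{t_j}\psi_j(x)$, which telescopes to $\varphi(x)$. The expected duration $\sum_j2\|\psi_j\|t_j$ is bounded as claimed. ∎

The second rule protects the most moderate participant. In its statement, $Z$ is a Brownian motion started at zero with unknown drift $d\in[-1,1]$.

**Lemma A.2. (Screen)** *Fix $b>0$ and $\beta\in\{1/3,1/2\}$, and put $\delta=4\sqrt L\,\varepsilon^\beta$. There is a rule based on $Z$ whose removal probability $q(d)$ and duration $\tau$ satisfy:*

*(a) $q(d)\le1-e^{-2bd}+C\varepsilon L^2$ for $d\ge0$;*

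*(b) $q(d)\ge1-e^{-2bd}-\varepsilon$ for $d\ge\delta$;*

*(c) $\int_{-1}^\delta\mathbb E_d\tau\,\mathrm dd=O(L)$;*

*(d) $\mathbb E_d\tau\le(4b+o(1))\log(d/\varepsilon)/d$, uniformly for $\delta\le d\le1$.*

**Proof.** Let $\tau_b$ be the first time $Z$ hits $-b$. Put $t_j=(1+1/L)^j$ for $0\le j\le J$, where $t_J$ is the first of these times to reach $\varepsilon^{-2\beta}$. Thus $J=O(L^2)$. Define
$$u(t)=\sqrt{2t\log\frac1{\varepsilon\sqrt t}}\qquad(1\le t\le t_J).$$
Remove the post at the first $t_j<\tau_b$ with $Z_{t_j}\ge u(t_j)$. If there is no such time, keep it at time $\min\{\tau_b,t_J\}$.

We use three standard facts about Brownian motion. For $d\ge0$, $\mathbb P_d(\tau_b=\infty)=1-e^{-2bd}$. For $d<0$, $\mathbb E_d\tau_b=b/|d|$. For every drift,
$$\mathbb P_d(\tau_b>t\mid Z_t)=1-e^{-2b(Z_t+b)^+/t}\le\frac{2b(Z_t+b)^+}{t}.\tag{A7}$$
Taking expectations for $t\ge1$, and using the trivial bound for $t<1$, gives
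$$\mathbb P_d(\tau_b>t)\le2bd^++C/\sqrt t.\tag{A8}$$

*(a)* By (A7), at each check time $t$,
$$\mathbb P_0(\tau_b>t,\ Z_t\ge u(t))\le\frac{2b(\sqrt t+b)}t\,e^{-u(t)^2/(2t)}\le C\varepsilon.$$
Hence $q(0)\le C\varepsilon L^2$. For $d\ge0$, the likelihood ratio of drift $d$ to drift $0$ at time $\tau_b$ is $e^{-bd-d^2\tau_b/2}\le1$. So $\mathbb P_d(\text{remove},\ \tau_b<\infty)\le q(0)$. Adding $\mathbb P_d(\tau_b=\infty)$ proves (a).

*(b)* A post with $\tau_b=\infty$ is kept only if $Z_{t_J}<u(t_J)\le\sqrt{2Lt_J}$. For $d\ge\delta$, this event has probability at most $\Phi(-(4-\sqrt2)\sqrt L)\le\varepsilon$.

*(c)* For $|d|\le\delta$, (A8) gives $\mathbb E_d\tau\le C(\delta t_J+\sqrt{t_J})$. For $d<-\delta$, we have $\mathbb E_d\tau\le b/|d|$. Both bounds integrate to $O(L)$.

*(d)* Fix $\nu\in(0,1)$ and put $t^*=2(1+\nu)\log(d/\varepsilon)/d^2$. Note that $L/2\le\log(d/\varepsilon)\le L$. At a check time $t\ge t^*$ we have $\sqrt t\ge1/d$, so $u(t)\le dt/\sqrt{1+\nu}$. By (A7) and the normal tail bound,
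$$\mathbb P_d(\tau>t)\le\frac{2b(dt+b)}t\,\mathbb P_d(Z_t<u(t))\le Cd\,e^{-\nu'd^2t},$$
where $\nu'=\frac12\big(1-(1+\nu)^{-1/2}\big)^2$.

For any $t$ with $(1+1/L)t^*\le t<t_J$, the latest check time is at least $\max\{t^*,t/2\}$. Thus $\mathbb P_d(\tau>t)\le Cd\,e^{-\nu'd^2t/2}$. Integrate this bound, and use (A8) for earlier times, to obtain
$$\mathbb E_d\tau\le2bd(1+1/L)t^*+C\sqrt{t^*}+\frac C{\nu'd}
=\big(4b(1+\nu)+o(1)\big)\frac{\log(d/\varepsilon)}d.$$
The rule does not depend on $\nu$, so we may let $\nu\to0$. ∎

The third rule approximates a bright line.

**Lemma A.3. (Threshold)** *Let $y\in(0,1]$ and $R=2^J$, with $J\ge1$ an integer. There is a review rule under which no type $x\ge y$ participates at any fee, and*
$$1-r(x)\le\Phi\big(C-R(y-x)\big)\quad(x<y),$$
$$\int_0^y(1-r)\,dF\le C/R,\qquad T\le CR.$$

**Proof.** Choose a constant $M$ with $\sum_{j\ge0}\Phi(-M(j+1))<(c-v)/A(1)$. Check at the times $t_j=4^{J-j}$, in the order $j=J,\dots,0$. Keep the post as soon as
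$$Y_{t_j}\le yt_j-M(j+1)\sqrt{t_j},$$
and remove it if every check fails. For $x\ge y$, a union bound gives $r(x)<(c-v)/A(1)$, so $U(x)<0$.

Type $y-d$ fails check $j$ with probability $\Phi(M(j+1)-d\sqrt{t_j})$. The integral of this probability over $d>0$ is at most $(M(j+1)+1)/\sqrt{t_j}$. Taking $j=0$ gives the first two bounds. Review continues to time $t_{j-1}=4t_j$ only if check $j$ fails. Hence
$$T\le1+C\sum_{j=1}^J(j+1)\sqrt{t_j}\le CR.\qquad∎$$

## A.3 Proof of Theorem 1

The retention curve of a review rule is continuous. Indeed, $\mathbb P_x(\text{keep},\tau\le t)$ is continuous in $x$ and increases to $r(x)$ as $t\to\infty$. So $r$ is lower semicontinuous, and the same argument applies to $1-r$.

We also use Wald's information inequality. If $\mathrm{kl}$ denotes the relative entropy of two Bernoulli distributions, then for $x\ne x'$,
$$\mathbb E_x\tau\ge\frac{2\,\mathrm{kl}(r(x),r(x'))}{(x-x')^2}.\tag{A9}$$
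This holds because the relative entropy of the stopped observations is $(x-x')^2\mathbb E_x\tau/2$, and passing to the verdict cannot increase it.

### Step 1: Upper bound for the platform

If the platform uses advertising and $S(0,0,1)>0$, the curve $(1-\eta)r^*_0$ covers the market for small $\eta>0$. Lemma A.1, applied to a smooth extension of this curve, attains $\Pi^*$ with bounded effort.

In every other case, maximizers of (3) have zero slack. Choose one, $(p,\ell,y)$, whose lower endpoint attains (5). Put $\beta=\beta_\ell$ and $\eta=\varepsilon L^2$. Let $\theta=M\eta$, where the constant $M$ is chosen below. For $x\ge\ell$, define
$$\tilde g(x)=A(\ell)\exp\Big(-(1+\theta)\int_\ell^xw\,dF\Big),\qquad\tilde r=\tilde g/A.$$
All constants $C$ in this step are uniform over $\theta\in[0,1]$.

*The rule.* Fix $b$ such that $2b>-(\log\tilde r)'$ for all $x\in[\ell,1]$ and $\theta\in[0,1]$. Put
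$$\varphi(x)=\frac{1-\tilde r(x)}{1-e^{-2b(x-\ell)}}.$$
The numerator and denominator have simple zeros at $\ell$. So $\varphi$ is smooth jointly in $(x,\theta)$ and takes values in a compact subset of $(0,1)$. Extend it to $\mathbb R$ so that the hypotheses of Lemma A.1 hold uniformly in $\theta$.

Run the gate for $\varphi$. If it says no, keep the post. If it says yes, run the screen on fresh observations $Z_t=Y_t-\ell t$. Then $1-r(x)=\varphi(x)q(x-\ell)$, and Lemma A.2 gives
$$\begin{aligned}
r&\ge\tilde r-C\eta&&\text{on }[\ell,1],\\
r&\le\tilde r+\varepsilon&&\text{on }[\ell+\delta,1],\\
r&\le1\le\tilde r+C\delta&&\text{on }[\ell,\ell+\delta].
\end{aligned}\tag{A10}$$

*Effort.* We have $\varphi(\ell+d)f(\ell+d)=s(\ell)f(\ell)/(2b)+O(d+\theta)$. Even if every type participates, Lemmas A.1 and A.2 give
$$\begin{aligned}
T&\le O(L)+\big(2s(\ell)f(\ell)+o(1)\big)\int_{\varepsilon^\beta}^1\frac{\log(d/\varepsilon)}d\,\mathrm dd\\
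&=\big(\beta(2-\beta)s(\ell)f(\ell)+o(1)\big)L^2=(K+o(1))L^2.
\end{aligned}$$

*Participation.* Charge the fee $p$, and let $\tilde y<y$ solve $\tilde g(\tilde y)=m$. Since $w$ is bounded away from zero near $y$, we have $y-\tilde y\le C\theta$. Also $\tilde g'\le-1/C$ on $[\tilde y,1]$. By (A10), types above $\tilde y+C\varepsilon$ have $rA<m$ and stay out.

The excess retention on $[\ell,\ell+\delta]$ adds harm of at most
$$C\delta\int_\ell^{\ell+\delta}h\,dF\le C\delta^{1/\beta}\le C\eta,$$
where we use $h(0)=0$ when $\ell=0$. For $x\in[\ell,\tilde y]$, it follows that
$$H(x)\le\int_x^{\tilde y}h\tilde rz\,dF+C\eta
=\frac{\tilde g(x)-m}{1+\theta}-\int_x^{\tilde y}h\tilde r(1-z)\,dF+C\eta.$$
Therefore
$$U(x)\ge\frac\theta{1+\theta}\big(\tilde g(x)-m\big)+\int_x^{\tilde y}h\tilde r(1-z)\,dF-C\eta.\tag{A11}$$

On $[\ell,(\ell+y)/2]$, the difference $\tilde g-m$ is bounded below, for small $\theta$, by a positive constant independent of $M$. Choose $M$ so large that (A11) makes $U$ positive there for all small $\varepsilon$.

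On the rest of $[\ell,\tilde y]$, $h\tilde r\ge1/C$. Any $x$ in this range with $z(x)<1$ has $U(x)\le0$, so (A11) gives $\int_x^{\tilde y}(1-z)\,dF\le C\eta$. Passing to the infimum of such $x$ shows that the total missing mass in $[\ell,\tilde y]$ is at most $C\eta$.

Revenue is thus at least $\Pi^*-O(\varepsilon L^2)$. Applying the construction with $\varepsilon/L^3$ in place of $\varepsilon$ proves $T^\Pi(\varepsilon)\le(K+o(1))L^2$.

### Step 2: Lower bound for the platform

Assume (P). Take any sequence of review rules and fees with $\Pi\ge\Pi^*-\varepsilon$ and $\varepsilon\to0$. Associate $(p,\ell,y)$ with each outcome as in (A3). By compactness, it suffices to consider a subsequence on which these triples converge to a maximizer of (3), with lower endpoint $\ell^*\in\mathcal L$.

Write $q=1-r$. By (A1) and (A5),
$$q(\ell)\le C\varepsilon,\qquad\int_\ell^{\ell+1/L}(1-z)\,dF\le C\varepsilon.\tag{A12}$$
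The second bound follows from $D\le C\varepsilon$, since $y-\ell\ge1/C$ and $w'\ge1/C$. Equation (A2) now gives $G/A\le r^*_\ell+C\varepsilon$ on $[\ell,\ell+1/L]$. On that interval,
$$q\ge1-r^*_\ell-C\varepsilon-U^+/c.\tag{A13}$$

Fix $0<\beta<\beta_{\ell^*}$ and let $I=[\varepsilon^\beta,1/L]$. Call $d\in I$ *good* if $U(\ell+d)\le d/L$. By (A13), uniformly over good $d$,
$$q(\ell+d)\ge\big(s(\ell^*)-o(1)\big)d.$$
Now apply (A9) to the types $\ell+d$ and $\ell$. Using $\mathrm{kl}(1-q,1-q')\ge q\log(q/q')-q$ and (A12), we obtain for good $d$
$$\mathbb E_{\ell+d}\,\tau\ge\big(2s(\ell^*)-o(1)\big)\frac{\log(d/\varepsilon)}d.\tag{A14}$$

It remains to show that nonparticipants and types that are not good have negligible weight. In the following integrals, $z,U,w$ are evaluated at $\ell+d$. By (A12),
$$\int_I(1-z)\,\frac{\mathrm dd}d\le C\varepsilon^{1-\beta}=o(1).$$
We have $w(\ell+d)\ge d/C$ if $\ell^*=0$, and $w(\ell+d)\ge1/C$ if $\ell^*>0$. In both cases $d^{-2}\le Cw\,d^{-1/\beta_{\ell^*}}$. By (A5),
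$$\int_Iz\,\mathbf 1\{U>d/L\}\,\frac{\mathrm dd}d\le L\int_I\frac{zU}{d^2}\,\mathrm dd\le CL\,\varepsilon^{1-\beta/\beta_{\ell^*}}=o(1).$$

Integrating (A14), the effort spent on $[\ell,\ell+1/L]$ alone is therefore at least
$$\big(2s(\ell^*)f(\ell^*)-o(1)\big)\Big(\int_I\frac{\log(d/\varepsilon)}d\,\mathrm dd-o(L)\Big)
=\big(\beta(2-\beta)s(\ell^*)f(\ell^*)-o(1)\big)L^2.$$
Letting $\beta\uparrow\beta_{\ell^*}$ shows that this effort is at least $(K-o(1))L^2$. This proves part (i).

### Step 3: Upper bound for the planner

Let $[\ell,y]$ be the interval that maximizes $\hat W$. Use Lemma A.3 with cutoff $y$ and no fee. Each $x\in[\ell,y]$ obtains
$$U(x)^+\ge a(x)+v-\int_x^yh\,dF-A(1)(1-r(x)),$$
and every other type obtains at least zero. Thus $W\ge W^*-C/R$ and $T\le CR$. Taking $R$ of order $1/\varepsilon$ gives $T^W(\varepsilon)=O(1/\varepsilon)$.

### Step 4: Lower bound for the planner

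The following lemma says that a rule which deters extreme users cannot economize on both review and removals. Write $\bar f=\max f$ and $\underline f=\min f$.

**Lemma A.4. (Review and removals)** *For each $\rho\in(0,1)$ there is $k_\rho>0$ such that every outcome of a review rule with $Q<k_\rho$ satisfies at least one of the following:*

*(a) $N\le2\rho\bar f$;*

*(b) $z=1$ on $(\ell+\rho,1]$, where $\ell$ is the most moderate participant;*

*(c) $TQ\ge k_\rho$.*

**Proof.** Put
$$\underline r=\max_{0\le x\le1-\rho}\frac{A(x)}{A(x+\rho)}<1,\qquad\bar r=\frac{1+\underline r}2.$$
Any $x>\ell+\rho$ with $r(x)>\underline r$ has $z(x)=1$, because (A1) gives $r(x)A(x)>A(\ell)\ge G(x)$.

Suppose (a) and (b) fail, and take $k_\rho\le\rho\bar f(1-\bar r)$. Participants above $\ell+\rho$ have mass greater than $\rho\bar f$, so one of them has $r>\bar r$. Some other type above $\ell+\rho$ has $r\le\underline r$. By continuity, there is an interval $I$ between these types whose endpoint values are $\underline r$ and $\bar r$, and inside which $\underline r<r<\bar r$.

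All types inside $I$ participate. Hence $Q\ge(1-\bar r)\underline f\,|I|$. The retention probability of each such type differs from one endpoint value by at least $(\bar r-\underline r)/2$. By (A9) and Pinsker's inequality, $\mathbb E_x\tau\ge(\bar r-\underline r)^2/|I|^2$ inside $I$. So $T\ge\underline f(\bar r-\underline r)^2/|I|$. Multiplying the two bounds proves (c), after reducing $k_\rho$ if necessary. ∎

Now assume (W) and $W\ge W^*-\varepsilon$. By (A6), $Q\le C\varepsilon$.

In case (a), $W\le C\rho$. In case (b), each $x>\ell+\rho$ has
$$U(x)+p\le a(x)+v-\int_x^1h\,dF+h(1)Q.$$
With no moderation and no fee, every type obtains at least $\big(a(x)+v-\int_x^1h\,dF\big)^+$. Thus $W\le W^0+h(1)Q+C\rho$.

The constants $C$ here do not depend on $\rho$. Since $W^*>W^0\ge0$, we can fix $\rho$ so small that both cases are impossible for small $\varepsilon$. Case (c) then gives $T\ge k_\rho/Q\ge1/(C\varepsilon)$. This completes the proof of Theorem 1. ∎

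## A.4 Proofs of the Remaining Propositions

**Proof of Proposition 2.** *Part (i).* Near-optimality gives
$$\Pi^*-\Pi+\kappa T\le2\kappa+\kappa T^\Pi(\kappa).$$
Hence $T\le(K+o(1))\log^2(1/\kappa)$, and the revenue loss is at most $\varepsilon=C\kappa\log^2(1/\kappa)$. Since $L\sim\log(1/\kappa)$, Step 2 gives a matching lower bound on the effort spent on $[\ell,\ell+1/L]$ alone. This proves both claims about effort.

To bound user surplus, split its integral at $x=\sqrt\varepsilon$. Since $U$ is bounded and $w(x)\ge x/C$, (A5) gives $\int zU\,dF\le C\sqrt\varepsilon$. Finally, $r=(G+U)/A$ and $G\le A(\ell)$ imply
$$Q\ge\int z\Big(1-\frac{A(\ell)}A\Big)dF-\frac1c\int zU\,dF.$$
The first term is bounded away from zero, because $N\ge1/C$, $f$ is bounded, and $a'\ge1/C$.

*Part (ii).* Theorem 1(ii) with $\varepsilon=\sqrt\kappa$ gives $W^*-W+\kappa T\le C\sqrt\kappa$. This bounds the welfare loss and the effort from above. It also implies $T\ge T^W(C\sqrt\kappa)\ge\kappa^{-1/2}/C$. The bound on $Q$ is (A6). ∎

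**Proof of Proposition 3.** The lower bounds used the detector only through continuity of $r$ and (A9). For a regular detector, Pinsker's inequality makes probabilities of events based on finitely many draws continuous in $x$. So $r$ is continuous as before. Wald's inequality holds with $1/M$ in place of $2$.

For the upper bounds, relabel each type as $(\pi(x)-\pi(0))/(\pi(1)-\pi(0))$. This preserves (1), (P), (W), and all payoffs. The probability $\pi$ is now affine in the type. It therefore suffices to simulate a normal variable with mean $\pi$ and variance one from a bounded expected number of tosses of a $\pi$-coin. We use rejection sampling with Poisson thinning, a device familiar from Beskos and Roberts (2005).

Propose $\xi$ from the density proportional to $e^{-\xi^2/2+\xi^+}$, and run two independent tests.

1. Toss a Poisson$(1/2)$ number of pairs of coins. Require that no pair shows two heads.
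2. Toss a Poisson$(|\xi|)$ number of coins. Require all heads if $\xi\ge0$, and all tails otherwise.

Both tests succeed with probability $e^{-\pi^2/2+\xi\pi-\xi^+}$. Accepted proposals therefore have density proportional to $e^{-(\xi-\pi)^2/2}$. The acceptance probability and the expected number of tosses per proposal are positive, finite constants independent of $\pi$.

After an affine transformation, independent accepted proposals are the unit increments of $Y$, with $\sigma=1/(\pi(1)-\pi(0))$. Brownian bridges fill in the path and require no knowledge of $x$. By Wald's identity, a rule of duration $\tau$ is simulated with at most $C(\mathbb E_x\tau+1)$ reviews in expectation. The upper bounds of Theorem 1 follow, and the effort rates of Proposition 2 follow as in its proof. ∎

**Proof of Proposition 4.** We first bound the platform's payoff. Given an outcome with $N>0$ and most moderate participant $\ell$, let $[\ell,\hat y]$ have mass $N-Q=\int zr\,dF$. Since $h$ is increasing, (A1) gives
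$$\int_\ell^{\hat y}h\,dF\le H(\ell)\le a(\ell)+v-p.$$
Hence $(\zeta+p)(N-Q)\le\Pi^D$, and
$$\Pi-\lambda Q\le\Pi^D-(\lambda-\zeta-\bar p)Q.\tag{A15}$$

Next take a maximizer $(p,\ell,y)$ of (6), and use Lemma A.3 with cutoff $y$. For $x\in[\ell,y]$,
$$U(x)\ge a(x)-a(\ell)-A(1)(1-r(x)).$$
So $z(x)<1$ requires $1-r(x)\ge(x-\ell)/C$. In the upper half of $[\ell,y]$, such types have mass $O(1/R)$ by Markov's inequality. In the lower half, $1-r\le\Phi(C-R(y-\ell)/2)=O(1/R)$, so they again have mass $O(1/R)$. Thus $\Pi-\lambda Q\ge\Pi^D-C/R$, with $T\le CR$.

Choosing $R$ of order $\kappa^{-1/2}$ shows that every near-optimal choice has
$$\Pi-\lambda Q-\kappa T\ge\Pi^D-C\sqrt\kappa.$$
Together with (A15), this yields $T=O(\kappa^{-1/2})$, $Q=O(\sqrt\kappa)$, and $\Pi=\Pi^D+O(\sqrt\kappa)$.

For the lower bound on effort, apply Lemma A.4 to a near-optimal outcome, and let $\ell$ again be its most moderate participant. Case (a) gives $\Pi\le C\rho$. If (a) fails and (b) holds, then for small $\kappa$,
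$$\int_{\ell+\rho}^1h\,dF\le H(\ell)+h(1)Q\le a(\ell+\rho)+v-p.$$
All types above $\ell+\rho$ would then participate at the fee $p$ without moderation, so $\Pi\le\Pi^0+C\rho$. Since $\Pi^D>\Pi^0$, both cases are impossible for a small fixed $\rho$. Therefore $T\ge k_\rho/Q\ge\kappa^{-1/2}/C$.

Finally, (A1) gives
$$\int zU\,dF\ge\int z\,(a-a(\ell))\,dF-A(1)Q.$$
This is bounded away from zero, because $N\ge1/C$, $a'\ge1/C$, and $Q\to0$. ∎
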